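# Local Minimax Regret Bounds for Reinforcement Learning at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much expected regret is needed near a *given* Markov decision process (MDP) within a *given* number of steps $T$. To every MDP with $S$ states, $A$ actions and finite diameter $D$ we assign the quantity

$$\Lambda(T)=\max_\mu\,\min\big\{H(\mu)\sqrt T,\ H(\mu)^2/g(\mu)\big\}.$$

Here $\mu$ ranges over stationary distributions, $g(\mu)$ is the loss of $\mu$ in average reward, and $H(\mu)$ is a weighted Hellinger distance from an optimal stationary distribution. We give an algorithm that knows only $S$ and $A$ and has regret $O(K\Lambda(T/K))$, where $K=SA\log^2(2SAT)$, plus an additive term $\tilde O(D^7S^5A)$. The additive term involves no gap, mixing time or smallest transition probability.

Conversely, suppose that rewards are Bernoulli with means in $[1/4,3/4]$ and that $\Lambda(T)$ exceeds a constant times $D^3S$. Then the MDP lies between two nearby MDPs such that every algorithm has regret $\Omega(\Lambda(T))$ on one of them. For such rewards, and up to the additive term, learning from scratch thus costs at most $\tilde O(SA)$ times as much as the hardest local problem with two known candidates. The factor $SA$ is optimal up to logarithms.

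## 1 Introduction

Let $M$ be an MDP with $S$ states and $A$ actions per state. We write $z=(s,a)$ for a state-action pair. When $z$ and $s$ occur in the same formula, $s$ is the state of $z$. Playing $z$ yields a reward in $[0,1]$ with mean $r(z)$ and, independently, a next state drawn from $p_z$. The learner is never reset.

As in Auer, Jaksch and Ortner [2], we assume a finite *diameter*. This is the least $D\ge1$ such that every state can be reached from every other in expected time at most $D$. The optimal average reward $\rho^*$ is then the same for all initial states. The *regret* of an algorithm $\mathfrak A$ that starts in $s$ and receives rewards $r_1,r_2,\dots$ is

$$\Delta(M,\mathfrak A,s,T):=T\rho^*-\sum_{t=1}^T r_t .$$

The optimal regret is understood in the worst case over $M$, and for fixed $M$ in the limit $T\to\infty$. Neither answer describes a particular MDP at a finite time, which is our subject.

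For a function $f$ on states, let $\operatorname{sp}(f):=\max f-\min f$. Let $p_zf$ and $V_z(f)$ be the mean and variance of $f$ under $p_z$, and put $\partial f(z):=f(s)-p_zf$. We write $\langle\cdot,\cdot\rangle$ for the inner product of vectors indexed by pairs.

A *stationary distribution* is a probability vector $\mu$ on pairs with $\langle\mu,\partial f\rangle=0$ for all $f$. It is standard [16] that $\rho^*=\max_\mu\langle\mu,r\rangle$, and that there is a *bias* $\lambda^*$ whose *Bellman gaps*

$$\varphi:=\rho^*-r+\partial\lambda^*$$

are nonnegative and vanish for some action in every state. We fix a maximizer $\mu^*$ and a bias $\lambda^*$. All results hold for every such choice.

### 1.1 Results

Give the pair $z$ the weight $w(z):=1+V_z(\lambda^*)$. For a stationary distribution $\mu$ let

$$g(\mu):=\rho^*-\langle\mu,r\rangle=\langle\mu,\varphi\rangle,\qquad H(\mu)^2:=\sum_z w(z)\Big(\sqrt{\mu(z)}-\sqrt{\mu^*(z)}\Big)^2 .$$

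For real $\tau>0$ define the nondecreasing function

$$\Lambda(\tau):=\max_\mu\,\min\Big\{H(\mu)\sqrt\tau,\ \frac{H(\mu)^2}{g(\mu)}\Big\},\tag{1}$$

where division by zero gives $\infty$.

The first result concerns the algorithm UCRL-LM of Section 2, which needs neither $D$ nor $T$. Throughout, $O$, $\Omega$ and $\lesssim$ hide absolute constants only, and $K:=SA\log^2(2SAT)$.

**Theorem 1.** *For every MDP $M$ with finite diameter, every initial state $s$ and every $T\ge1$,*

$$\mathbb E[\Delta(M,\text{UCRL-LM},s,T)]=O\big(K\Lambda(T/K)+D^7S^4K\big).$$

The lower bound needs noise in the rewards. Call $M$ *noisy* if its rewards are Bernoulli with means in $[1/4,3/4]$. A *bracket* of $M$ is a pair of MDPs $M^0,M^1$ with the following properties:

- Both have Bernoulli rewards, the same possible transitions as $M$, and diameter at most $2D$.
- The parameter vector $(r,p)$ of $M$ lies on the closed segment between their parameter vectors.

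The *local minimax regret* at $M$ is

$$L(M,s,T):=\sup_{\text{brackets of }M}\ \inf_{\mathfrak A}\ \max_{j\in\{0,1\}}\mathbb E[\Delta(M^j,\mathfrak A,s,T)].$$

The algorithm in this definition knows $T$ and both candidates.

**Theorem 2.** *There are absolute constants $c,c_1>0$ such that the following holds. If $M$ is noisy and $\Lambda(T)\ge c_1D^3S$, then $M$ has a bracket such that, for every algorithm $\mathfrak A$ and initial state $s$,*

$$\max_{j\in\{0,1\}}\mathbb E[\Delta(M^j,\mathfrak A,s,T)]\ge c\,\Lambda(T).$$

*The mean rewards of $M^0,M^1$ are within $4/\Lambda(T)$ of those of $M$, and their transition probabilities are within a factor $1\pm4D/\Lambda(T)$. If moreover $\Lambda(10^4T)\le2\Lambda(T)$, one can take $M^0=M$.*

Together the two theorems give our main conclusion.

**Corollary 3.** *For every noisy MDP $M$ with finite diameter, every $s$ and every $T\ge1$,*

$$\mathbb E[\Delta(M,\text{UCRL-LM},s,T)]=O\big(K\max\{L(M,s,T),0\}+D^7S^4K\big).$$

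**Theorem 4.** *Let $A\ge2$, and let $T\ge SA$ be a multiple of $S$. For every algorithm $\mathfrak A$ there are a noisy MDP $M$ with $D\le S$ and a state $s$ such that $\mathbb E[\Delta(M,\mathfrak A,s,T)]\ge\sqrt{SAT}/20$, while*

$$\Lambda(T)\le8\sqrt{T/(SA)},\qquad L(M,s,T)\le192\sqrt{T/(SA)}\,\log T+3S+1 .$$

Letting $T\to\infty$ shows that the factor in Corollary 3 cannot be reduced below order $SA/\log T$, even with an arbitrary additive term of order $o(\sqrt T)$. So the best possible ratio to the local minimax regret is $SA$, up to logarithms.

**Interpretation.** After $n$ steps under $\mu$ and $\mu^*$, the difference of their average rewards is uncertain by about $H(\mu)/\sqrt n$. The learner either resolves the comparison, at cost $H^2/g$, or accepts the uncertainty, at cost $H\sqrt T$.

Some condition for $M^0=M$ is necessary: on a bandit with identical arms every algorithm has zero expected regret. The stated condition holds for all large $T$ when $\mu^*$ is unique, since $\Lambda$ is then bounded.

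We show in Section 3.1 that $\Lambda(\tau)\le\sqrt{6D\tau}$. The leading term of Theorem 1 is therefore always $\tilde O(\sqrt{DSAT})$.

**Examples.** The usual gaps do not determine $\Lambda$. Both examples have two states, two actions, $D=1$, $\rho^*=3/4$ and $\lambda^*=0$, and depend on a small $\beta>0$.

*The gap between the best two policies can be far too pessimistic.* In state 0, one action pays $3/4$ and moves to state 1 with probability $\beta$. The other pays $1/4$ and moves surely. The actions in state 1 pay $3/4$ and $1/4$, and both return to 0. The second best policy loses at most $\beta/2$ per step. If $\mu$ gives masses $x,y$ to the bad actions in states 0 and 1, then $g(\mu)=(x+y)/2$ and $H(\mu)^2\le\|\mu-\mu^*\|_1\le4x+2y$. Hence $\Lambda\le8$ for every $\beta$.

*Bellman gaps can be far too optimistic.* In each state, one action pays $3/4$ and changes the state with probability $\beta$. The other pays $1/4$ and changes it surely. All positive Bellman gaps equal $1/2$. Using the second action in exactly one state gives $g\le\beta/2$ and $H^2\ge1/2$. Hence $\Lambda(T)\ge\min\{\sqrt{T/2},1/\beta\}$.

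The second example points to the main step of our proofs. To first order, an error in $p_z$ acts like reward noise of variance $V_z(\lambda^*)$. The remainder can be large when good policies mix slowly, which finite diameter does not prevent. We show that slow mixing itself forces $\Lambda$ to be large, so the remainder can be charged to $\Lambda$.

### 1.2 Relation to Previous Work

The algorithm UCRL2 [2, 13] has regret $\tilde O(DS\sqrt{AT})$, and the same papers give the worst-case lower bound $\Omega(\sqrt{DSAT})$. This rate was attained for large $T$, up to logarithms, by Zhang and Ji [22] and then tractably by Boone and Zhang [6]. Zamir, Zurek and Chen [21] replace $DT$ by the cumulative variance of the value function. Their bound still grows like $\sqrt T$ when that variance grows linearly.

The finite-time logarithmic bounds of [2, 11, 13] depend on the gap $g$ between the best and second best policy. The version in [13] is $O(D^2S^2A\log T/g)$ plus a constant depending on $M$. By the first example, $1/g$ can exceed $\Lambda$ by an arbitrary factor for fixed $D,S,A$.

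Burnetas and Katehakis [7] found the optimal coefficient of $\log T$ for ergodic MDPs. Boone and Maillard [5] and Boone [4] did so for all MDPs with finite diameter. As $T\to\infty$ these results are sharper than ours. They are asymptotic, however, and the coefficient is discontinuous in $M$ [4].

For episodic MDPs there are finite-time bounds in terms of Bellman gaps [17] and return gaps [9]. Wagenmaker and Foster [20] study in general how soon the asymptotic coefficient can be attained. We know of no earlier comparison like Corollary 3, valid at every finite horizon without resets and with an additive term that depends only on $D,S,A$ and $\log T$.

We borrow several ideas.

- Measuring difficulty by a hardest pair goes back to Donoho and Liu [10] and, in local form, to Cai and Low [8]. It is used for value estimation in [15].
- The episodes and $L_1$ confidence regions are those of UCRL2. Explicit exploration is as in $E^3$ [14], and the diameter is estimated online in [19].
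- Variance bonuses, and the separate treatment of the error in the value function, are as in [3, 21, 22].
- Bounding the regret in terms of itself is familiar from [23].
- The level-set argument in Lemma 8 is of Cheeger type [18].

## 2 The UCRL-LM Algorithm

UCRL-LM (for *local minimax*) is shown in Figure 1. An *exploration episode* steers towards a pair that has few samples. Once all pairs have enough samples, an *optimistic episode* uses confidence regions whose radius has no factor $\sqrt S$. The algorithm never computes $\Lambda$. The absolute constant $c_0\ge10^6$ is fixed in Section 3.2.4.

---

**For** episodes $k=1,2,\dots$ **do**

1. **Estimate.** Let $t_k$ be the current time. Let $N_k(z)$, $\hat r(z)$ and $\hat p_z$ be the visit count, empirical mean reward and empirical transition vector of $z$. (Take $\hat p_z$ uniform if $N_k(z)=0$.) Put
$$\ell_k:=4\log(2SAt_k),\qquad \xi(z):=\sqrt{\ell_k/\max\{1,N_k(z)\}}.$$

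2. **Estimate the diameter.** Let $\mathcal P_z$ be the set of distributions $q$ with $\|q-\hat p_z\|_1\le3\sqrt S\,\xi(z)$. Let $U^x(s)$ be the least expected time to reach $x$ from $s$ when, at each step, one may choose an action and any $q\in\mathcal P_z$. Put $D_k:=\max\{1,\max_{x,s}U^x(s)\}$.

3. **Exploration episode.** If some pair $(s_0,a_0)$ has $N_k(s_0,a_0)<c_0D_k^6S^4\ell_k$, let $\pi_k$ play $a_0$ in $s_0$ and an action attaining $U^{s_0}$ elsewhere.

4. **Optimistic episode.** Otherwise, put
$$Q(z,u):=\max\Big\{\hat r(z)+y+qu\ :\ y^2+\sum_{s'}\frac{(q(s')-\hat p_z(s'))^2}{\hat p_z(s')}\le(15\,\xi(z))^2\Big\},$$
where $y$ is real and $q$ is a distribution on the support of $\hat p_z$. Find $\tilde\rho$ and $\tilde\lambda$ with $\operatorname{sp}(\tilde\lambda)\le5D_k$ and
$$\big|\max_aQ((s,a),\tilde\lambda)-\tilde\lambda(s)-\tilde\rho\big|\le1/t_k\quad\text{for all }s.$$
Let $\pi_k(s)$ attain the maximum.

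5. **Execute** $\pi_k$ until the pair $z$ about to be played has already been played $\max\{1,N_k(z)\}$ times in this episode.

**Figure 1:** The UCRL-LM algorithm.

---

### 2.1 The optimistic policy and its bias

We use two consequences of optional stopping, valid in any MDP.

**(F1)** If $u(s)\ge p_zu-b$ for all $z$, where $b\ge0$, then $\operatorname{sp}(u)$ is at most $b$ times the diameter. To see this, follow a fastest policy to a maximizer of $u$.

**(F2)** If $U\ge0$ and every $s\ne x$ has an action with $p_zU\le U(s)-\frac12$, then $x$ can be reached from $s$ in expected time at most $2U(s)$.

By (F1), $\operatorname{sp}(\lambda^*)\le D$ and $\varphi\le2D$. Summing the definition of $\varphi$ along a trajectory $z_1,z_2,\dots$ gives, for every algorithm,

$$\Big|\,\mathbb E[\Delta]-\mathbb E\sum_{t=1}^T\varphi(z_t)\Big|\le D.\tag{2}$$

**Lemma 5.** *In an optimistic episode, every MDP whose transition vectors lie in the sets $\mathcal P_z$ has diameter at most $2D_k$. Step 4 has a solution, which can be found by value iteration.*

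Call episode $k$ *good* if, for all $z$ with $N_k(z)\ge1$ and all $s'$, writing $\xi=\xi(z)$,

$$\begin{aligned}|\hat r(z)-r(z)|&\le\xi,\\ |(\hat p_z-p_z)\lambda^*|&\le\xi\sqrt{2V_z(\lambda^*)}+D\xi^2,\\ |\hat p_z(s')-p_z(s')|&\le\xi\sqrt{2p_z(s')}+\xi^2.\end{aligned}\tag{3}$$

The last inequality gives $\|\hat p_z-p_z\|_1\le\min\{2,\sqrt{2S}\xi+S\xi^2\}\le3\sqrt S\xi$. For unvisited pairs, $\mathcal P_z$ contains every distribution. So in a good episode $p_z\in\mathcal P_z$ for all $z$, and $D_k\le D$.

The next lemma says that the optimistic policy is optimal for the *true* transitions with perturbed rewards.

**Lemma 6.** *In a good optimistic episode, let $f:=\tilde\lambda-\lambda^*$ and $\varepsilon:=216/(\sqrt{c_0}D^3S)$. There are vectors $\tilde\varphi,b',b''$ such that*

$$\tilde\varphi-\varphi=(\tilde\rho-\rho^*)+\partial f-b'-b'',\tag{4}$$

*$\tilde\varphi$ vanishes on the pairs used by $\pi_k$, and*

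$$0\le\tilde\varphi\le7D,\qquad0\le b'\le64\,\xi\sqrt w,\qquad|b''|\le\varepsilon V(f).$$

Both lemmas are proved in the appendix.

## 3 Analysis of UCRL-LM

### 3.1 Flows, cuts and variances

A *flow* is a nonnegative multiple $\nu$ of a stationary distribution, and $|\nu|$ denotes its total mass. Put

$$d(\nu)^2:=\sum_zw(z)\Big(\sqrt{\nu(z)}-\sqrt{|\nu|\mu^*(z)}\Big)^2 .$$

Fix $\tau>0$ and write $\Lambda=\Lambda(\tau)$. By (1), every $\mu$ satisfies $H(\mu)^2\le\Lambda g(\mu)+\Lambda^2/\tau$. Hence every flow satisfies

$$d(\nu)^2\le B(\nu):=\Lambda\langle\nu,\varphi\rangle+\Lambda^2|\nu|/\tau.\tag{5}$$

Let $u$ be the vector of expected visit counts of a fastest trip from $x$ to $x'$. Then $|u|\le D$ and $\langle u,\partial f\rangle=f(x)-f(x')$, so $\langle u,\varphi\rangle\le2D$.

Now let $v$ be the expected visit counts of any run from a fixed state up to a bounded stopping time. Appending a fastest trip back to the start gives a flow $v+u$ with $|u|\le D$. We call it the *closure* of $v$.

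For a flow $\nu$, expanding the square and using $\langle\nu,\partial(f^2)\rangle=0$ gives

$$\langle\nu,V(f)\rangle\le\mathcal E:=\sum_{z,s'}\nu(z)p_z(s')\big(f(s')-f(s)\big)^2=2\sum_z\nu(z)f(s)\,\partial f(z).\tag{6}$$

Apply this to $\lambda^*$, shifted into $[0,D]$. Since $\partial\lambda^*\le\varphi+r$, we get $\langle\mu,V(\lambda^*)\rangle\le2D\rho^*$ for every stationary $\mu$. Therefore

$$H(\mu)^2\le\langle\mu+\mu^*,w\rangle\le6D,\tag{7}$$

and $\Lambda(\tau)\le\sqrt{6D\tau}$.

If $\mu^*$ is unique, every other vertex of the polytope of stationary distributions has $g>0$. As $H^2$ is convex and $g$ is affine, $\Lambda$ is then bounded by the largest value of $H^2/g$ on these vertices.

The next lemma shows that a cheap flow has no bottleneck unless $\Lambda$ is large. For a set $C$ of states, $\nu(C)$ denotes the mass of the pairs with state in $C$.

**Lemma 7.** *Let $\nu$ be a flow with $\nu(C)\le|\nu|/2$. Let $F:=\sum_{z:\,s\in C}\nu(z)p_z(C^c)$ be the mass leaving $C$, which equals the mass entering $C$. Then*

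$$\sqrt{\nu(C)}\lesssim\sqrt{B(\nu)}+\sqrt{(1+\Lambda)DF}.$$

*Proof.* We may assume $DF<\nu(C)$. Set $\nu$ to zero on all pairs with state in $C$. The states in $C$ now have excess inflow of total $F$, and the other states lack inflow of total $F$. Match excess to lack and join them by fastest trips. The result is a flow $\nu'$ with

$$\nu'(C)\le DF,\qquad|\nu|/2\le|\nu'|\le|\nu|,\qquad B(\nu')\le B(\nu)+2\Lambda DF.$$

Since $w\ge1$, the triangle inequality gives $\big|\sqrt{\nu(C)}-\sqrt{|\nu|\mu^*(C)}\big|\le d(\nu)$, and likewise for $\nu'$. Thus

$$\sqrt{\nu(C)}\le d(\nu)+\sqrt{2|\nu'|\mu^*(C)}\le d(\nu)+\sqrt2\,\big(\sqrt{DF}+d(\nu')\big).$$

Now apply (5) to both flows. ∎

The following consequence is used in both the upper and the lower bound.

**Lemma 8.** *Let $\nu$ be a flow and let $\operatorname{sp}(f)\le6D$. Suppose that $\partial f=\text{const}+e+y$ for vectors $e,y$, and put $E^2:=\langle\nu,e^2\rangle$ and $Y:=\langle\nu,|y|\rangle$. Then*

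$$\langle\nu,V(f)\rangle\lesssim(1+\Lambda)DSE^2+DE\sqrt{B(\nu)}+DY.$$

*Proof.* Shift $f$ so that $\sum_z\nu(z)f(s)=0$, and let $\|f\|^2:=\sum_z\nu(z)f(s)^2$. The constant drops out of (6), and $|f|\le6D$. So

$$\mathcal E\le2\|f\|E+12DY.$$

Write $f=\text{const}+\sum_ja_j\mathbf 1_{C_j}$, with fewer than $S$ nested level sets $C_j$, coefficients $a_j>0$ and $\sum_ja_j\le6D$. Let $F_j$ be the mass leaving $C_j$, and let $n_j:=\min\{\nu(C_j),\nu(C_j^c)\}$.

A transition changes $f$ in absolute value by the sum of the $a_j$ over the cuts it crosses. Hence $\sum_ja_j^2F_j\le\mathcal E$. The centred indicator of $C_j$ has norm at most $\sqrt{n_j}$. Applying Lemma 7 to the lighter side of each cut and then Cauchy–Schwarz, we obtain

$$\|f\|\le\sum_ja_j\sqrt{n_j}\lesssim D\sqrt{B(\nu)}+\sqrt{(1+\Lambda)DS\,\mathcal E}.$$

Substitute this into the previous display and solve for $\mathcal E$. ∎

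### 3.2 Bounding the regret of UCRL-LM

#### 3.2.1 Basic properties

By (2) it suffices to bound $\mathbb E\sum_{t\le T}\varphi(z_t)$. We cut off the last episode at time $T$, and let $v_k(z)$ count the visits to $z$ in episode $k$. Put $\ell:=4\log(2SAT)$.

Every completed episode doubles a count or raises one from 0 to 1. So the number $m$ of episodes satisfies

$$m\le1+SA(1+\log_2T)\lesssim SA\ell.\tag{8}$$

Since $x\le\log_2(1+x)$ on $[0,1]$, telescoping gives

$$\sum_{k\text{ optimistic}}\ \sum_z\frac{v_k(z)}{N_k(z)}\le SA\log_2T.\tag{9}$$

#### 3.2.2 Episodes with failing confidence regions

Fix a time $t$, a pair and a sample size. By the inequalities of Hoeffding and Bernstein, each of the $S+2$ bounds in (3) fails with probability at most $2(2SAt)^{-4}$. By a union bound, an episode that is not good starts at time $t$ with probability at most $1/(SAt^3)$.

Such an episode lasts at most $t+SA$ steps, each with $\varphi\le2D$. Summing over $t$, these episodes contribute $O(D)$ in expectation.

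#### 3.2.3 Good exploration episodes

Let $\bar n:=c_0D^6S^4\ell$. Call a step of episode $k$ *rare* if its pair has $N_k(z)<\bar n$. Over all episodes there are at most $2SA\bar n$ rare steps.

In a good exploration episode let $U:=U^{s_0}$, so that $0\le U\le D$. All steps in $s_0$ are rare, because $D_k\le D$. At a step that is not rare, some $q\in\mathcal P_z$ has $qU=U(s)-1$. Hence

$$p_zU\le qU+3\sqrt S\,\xi(z)D\le U(s)-\tfrac12 .$$

At a rare step $U$ increases by at most $D$. By optional stopping, the expected number of other steps in the episode is at most $2D(1+\mathbb E[\text{number of rare steps}])$.

As in (2), the expected sum of $\varphi$ over an episode is at most its expected length plus $D$. Using (8), the good exploration episodes contribute $O(c_0D^7S^5A\ell)$.

#### 3.2.4 Bounding the regret of a good optimistic episode

Condition on the history up to $t_k$. Let $\nu$ be the closure of the expected counts of the episode, and put

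$$\nu^*:=|\nu|\mu^*,\qquad\kappa^2:=\langle\nu,\xi^2\rangle,\qquad B:=B(\nu),\qquad W:=\langle\nu+\nu^*,V(f)\rangle,$$

with $f$ from Lemma 6. We claim that

$$\langle\nu,\varphi\rangle\lesssim D^2+(1+\Lambda)\kappa^2+\Lambda|\nu|/\tau.\tag{10}$$

Take the inner product of (4) with $\nu-\nu^*$. The constant and $\partial f$ drop out, and $\langle\nu^*,\varphi\rangle=0$. This gives

$$X:=\langle\nu,\varphi\rangle+\langle\nu^*,\tilde\varphi\rangle+\langle(\nu^*-\nu)_+,b'\rangle=\langle\nu,\tilde\varphi\rangle+\langle(\nu-\nu^*)_+,b'\rangle+\langle\nu-\nu^*,b''\rangle .$$

The three terms defining $X$ are nonnegative. On the right, only the appended trip contributes to $\langle\nu,\tilde\varphi\rangle$, so this term is at most $7D^2$. Since $(\nu-\nu^*)_+\le2\sqrt\nu\,|\sqrt\nu-\sqrt{\nu^*}|$, Cauchy–Schwarz bounds the second term by $128\kappa\,d(\nu)$. Hence

$$X\le7D^2+128\kappa\sqrt B+\varepsilon W.\tag{11}$$

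To bound $W$, apply Lemma 8 to the flow $\nu+\nu^*$, which has $B(\nu+\nu^*)\le2B$. By (4) we may take

$$e:=b'\,\mathbf 1_{\{\nu^*\le2\nu\}},\qquad y:=b'\,\mathbf 1_{\{\nu^*>2\nu\}}+b''+\tilde\varphi-\varphi .$$

As $w\le2D^2$, we have $E^2\lesssim D^2\kappa^2$. Where $\nu^*>2\nu$ we have $\nu+\nu^*\le3(\nu^*-\nu)$, so $Y\le3X+\varepsilon W+7D^2$. Thus, for an absolute constant $C_1$ that does not depend on $c_0$,

$$W\le C_1\big[(1+\Lambda)D^3S\kappa^2+D^2\kappa\sqrt B+DX+D\varepsilon W+D^3\big].$$

Fix $c_0$ so large that $C_1\varepsilon D^3S=216\,C_1/\sqrt{c_0}\le1/4$. Then

$$\varepsilon W\le\tfrac13\big[(1+\Lambda)\kappa^2+\kappa\sqrt B+X+1\big],$$

and (11) yields $X\lesssim D^2+(1+\Lambda)\kappa^2+\kappa\sqrt B$. Finally, $B\le\Lambda X+\Lambda^2|\nu|/\tau$, so

$$\kappa\sqrt B\le\sqrt{\Lambda\kappa^2X}+\Lambda\big(\kappa^2+|\nu|/\tau\big).$$

Solving for $X$ proves (10).

#### 3.2.5 Summing up: Proof of Theorem 1

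We may assume $T\ge DSA\ell$, since the regret is at most $T$. Take $\tau:=T/K$ and sum (10) over the good optimistic episodes.

The appended trip adds at most $D$ to $|\nu|$, and at most $D\max_z\xi(z)^2\le1$ to $\kappa^2$. By (8) and (9), the expected sum of the $\kappa^2$ is $O(K)$, and that of the $|\nu|$ is $O(T)$. These episodes therefore contribute

$$O\big(D^2SA\ell+K+K\Lambda(T/K)\big).$$

Adding the contributions of Sections 3.2.2 and 3.2.3 proves the theorem. ∎

## 4 Proof of the Lower Bound

We prove Theorem 2. Write $\Lambda=\Lambda(T)$ and $\eta:=\sqrt{D^3S\Lambda}$, so that $D\le\eta\le\Lambda/\sqrt{c_1}$. We take $c_1$ sufficiently large. No hidden constant depends on it.

### 4.1 A line of MDPs through $M$

Let $\mu$ attain (1) at $\tau=T$, and let $n_0:=\min\{T,H(\mu)^2/g(\mu)^2\}$. Then $\Lambda=H(\mu)\sqrt{n_0}$, and $n_0\ge2D$ by (7). Put

$$n:=\lfloor n_0\rfloor,\qquad\nu_0:=n\mu^*,\qquad\nu_1:=n\mu,\qquad R:=d(\nu_1).$$

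Then $\Lambda/2\le R\le\Lambda$ and $\langle\nu_1,\varphi\rangle\le R$. With $0/0:=0$, define

$$\theta:=\frac1R\cdot\frac{\sqrt{\nu_1}-\sqrt{\nu_0}}{\sqrt{\nu_1}+\sqrt{\nu_0}},\qquad\delta:=w\theta .$$

Directly from these definitions,

$$|\theta|\le1/R,\qquad\langle\nu_1-\nu_0,\delta\rangle=R,\qquad\langle\nu_0,w\theta^2\rangle\le1.\tag{12}$$

Call a flow *admissible* if $|\nu|\le2n$ and $\langle\nu,\varphi\rangle\le2\Lambda$. For such a flow, (5) gives $d(\nu)^2\le B(\nu)\le4\Lambda^2$. Using $\nu\le2|\nu|\mu^*+2(\sqrt\nu-\sqrt{|\nu|\mu^*})^2$, we obtain

$$\langle\nu,w\theta^2\rangle\le4+2d(\nu)^2/R^2\le36.\tag{13}$$

For $|x|\le2$, let $M_x$ have Bernoulli rewards with means $r+x\theta$ and transition probabilities

$$p_z(s')\Big(1+x\theta(z)\big(\lambda^*(s')-p_z\lambda^*\big)\Big).$$

These parameters are affine in $x$, and as close to those of $M$ as the theorem requires. Each transition vector moves by at most $2D/R$ in $L_1$. Applying (F2) to the hitting times of $M$ shows that $M_x$ has diameter at most $2D$.

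We also use the auxiliary MDP $M'_x$, which has mean rewards $r+x\delta\in[0,1]$ and the transitions of $M$.

Let $\bar M$ be $M_x$ or $M'_x$, with optimal average reward $\bar\rho$, bias $\bar\lambda$ and Bellman gaps $\bar\varphi$. For $x=0$ we take $\bar\lambda=\lambda^*$. Put $f:=\bar\lambda-\lambda^*$. By (F1), $\operatorname{sp}(f)\le3D$ and $\bar\varphi\le3D$. Substituting the parameters of $\bar M$ gives

$$\bar\varphi=\varphi-x\delta+(\bar\rho-\rho^*)+\partial f-\zeta .\tag{14}$$

Here $\partial$, $V$ and $\operatorname{Cov}$ refer to the transitions of $M$. We have $\zeta(z)=x\theta(z)\operatorname{Cov}_z(\lambda^*,f)$ for $M_x$, and $\zeta=0$ for $M'_x$. In both cases $|\zeta|\le2|\theta|\sqrt{wV(f)}$.

For admissible $\nu$, apply Lemma 8 with $e=x\delta+\zeta$ and $y=\bar\varphi-\varphi$. Since $|e|\lesssim D|\theta|\sqrt w$, (13) gives $E\lesssim D$. By (13) and Cauchy–Schwarz, also $\langle\nu,|\zeta|\rangle\le12\sqrt{\langle\nu,V(f)\rangle}$. Therefore

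$$\sqrt{\langle\nu,V(f)\rangle}+\langle\nu,|\zeta|\rangle\lesssim\eta+\sqrt{D\langle\nu,\bar\varphi\rangle}.\tag{15}$$

### 4.2 Choosing the bracket

Put $\Gamma(\bar M):=n(\bar\rho-\rho^*)-x\langle\nu_0,\delta\rangle$, so that $\Gamma(M)=0$. Pair (14) with the admissible flow $\nu_i$, for $i\in\{0,1\}$:

$$\Gamma(\bar M)=x\langle\nu_i-\nu_0,\delta\rangle-\langle\nu_i,\varphi\rangle+\langle\nu_i,\bar\varphi\rangle+\langle\nu_i,\zeta\rangle .$$

By (15), the last two terms sum to at least $-O(\eta)$. Taking $i=1$ and $i=0$ respectively,

$$\Gamma(M_2)\ge\Lambda/2-O(\eta),\qquad\Gamma(M_{-2})\ge-O(\eta).$$

We now choose a bracket $M^0,M^1$, an intermediate MDP $M^\circ$ and a weight $\alpha$ such that

$$\Psi:=\alpha\Gamma(M^1)+(1-\alpha)\Gamma(M^0)-\Gamma(M^\circ)\ge\Lambda/600.\tag{16}$$

*In general*, take $(M^0,M^\circ,M^1)=(M_{-2},M,M_2)$ and $\alpha=1/2$. Then $\Psi\ge\Lambda/4-O(\eta)$.

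*If $\Lambda(10^4T)\le2\Lambda$*, take $(M^0,M^\circ,M^1)=(M,M'_x,M_2)$ with $x=1/64$, and $\alpha=1/128$. Since $M'_x$ has the same flows as $M$,

$$\Gamma(M'_x)=\max_{|\nu|=n}\big[x\langle\nu-\nu_0,\delta\rangle-\langle\nu,\varphi\rangle\big].$$

Fix such a flow and write $G=\langle\nu,\varphi\rangle$. From (12) and $\nu-\nu_0=2\sqrt{\nu_0}(\sqrt\nu-\sqrt{\nu_0})+(\sqrt\nu-\sqrt{\nu_0})^2$ we get

$$\langle\nu-\nu_0,\delta\rangle\le2d(\nu)+d(\nu)^2/R.$$

By (5) with $\tau=10^4T$, we have $d(\nu)^2\le2\Lambda G+(\Lambda/50)^2$. The expression being maximized is thus at most

$$2x\sqrt{2\Lambda G}-G/2+0.041\,x\Lambda\le(4x+0.041)\,x\Lambda\le\Lambda/512 .$$

So $\Psi\ge\Lambda/256-\Lambda/512-O(\eta)$, and (16) holds again.

In both cases $M$ is one of the three MDPs. Also, the parameter $x$ of $M^\circ$ is the $\alpha$-average of those of $M^1$ and $M^0$.

### 4.3 No algorithm does well on both ends

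Let $\varphi^0,\varphi^\circ,\varphi^1$ be the Bellman gaps of the three MDPs. Combining their equations (14) gives

$$\alpha\varphi^1+(1-\alpha)\varphi^0-\varphi^\circ=\Psi/n+\partial f-\zeta,\tag{17}$$

where $f$ and $\zeta$ now denote the same combination of the individual ones.

Run $\mathfrak A$ on $M$. Let $\sigma$ be the first time at which the running sum of $\varphi^0+\varphi^\circ+\varphi^1$ reaches $\Lambda$, or $n$ if that is earlier. Let $G^0,G^\circ,G^1$ be the three sums up to time $\sigma$.

The closure $\nu$ of the expected counts up to $\sigma$ satisfies

$$|\nu|\le n+D\le2n,\qquad\langle\nu,\varphi^0+\varphi^\circ+\varphi^1\rangle\le\Lambda+9D+9D^2\le2\Lambda.$$

So $\nu$ is admissible, and the right side of (15) is $O(\eta)$ for each of the three MDPs. Consider

$$Z:=\sum_{t\le\sigma}(\partial f-\zeta)(z_t)=f(s_1)-f(s_{\sigma+1})+\sum_{t\le\sigma}\big(f(s_{t+1})-p_{z_t}f\big)-\sum_{t\le\sigma}\zeta(z_t).$$

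The middle sum is a stopped martingale with variance at most $\langle\nu,V(f)\rangle$. Hence $\mathbb E|Z|\lesssim\eta$ by (15), and $|Z|\le\Lambda/1200$ with probability at least $1/2$. On this event, (17) gives

$$G^0+G^1\ge G^\circ+\sigma\Psi/n-\Lambda/1200 .$$

If $\sigma=n$, then $G^0+G^1\ge\Lambda/1200$ by (16). If $\sigma<n$, then $G^\circ\ge\Lambda-G^0-G^1$, and the same bound follows. So for some $j\in\{0,1\}$, the event $\{G^j\ge\Lambda/2400\}$ has probability at least $1/4$ under $M$.

It remains to change the measure, in the standard way [12]. Bounding Kullback–Leibler divergence by $\chi^2$-divergence, one observation at $z$ has divergence at most $8x^2w(z)\theta(z)^2$ between $M$ and $M_x$. By the chain rule and (13), the histories up to $\sigma$ under $M$ and $M^j$ have divergence at most $32\cdot36$.

An event with probabilities $P$ and $P'$ under the two laws forces a divergence of at least $P\log(1/P')-\log2$. So our event has probability at least an absolute constant $c'>0$ under $M^j$. Since $\varphi^j\ge0$ and $\sigma\le T$, inequality (2) for $M^j$ gives

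$$\mathbb E[\Delta(M^j,\mathfrak A,s,T)]\ge c'\Lambda/2400-2D\ge c\Lambda.\qquad∎$$

## 5 Outlook

We have not optimized the constants or the additive term. It is open whether one logarithm can be removed from $K$.

The lower bound uses reward noise, which supplies the summand 1 in the weights $w$. With known rewards the natural weights may vanish, and the proof of Lemma 7 no longer applies.

Finally, the factor $SA$ is necessary on some MDPs, but we do not expect it to be necessary on all. Determining it for each MDP would require lower bounds with many candidates in place of two.

## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32:48–77, 2002.

[2] P. Auer, T. Jaksch, and R. Ortner. Near-optimal regret bounds for reinforcement learning. Manuscript, University of Leoben, December 2007.

[3] M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. In *Proc. ICML*, 2017.

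[4] V. Boone. Asymptotically optimal regret in communicating Markov decision processes. arXiv:2505.18064, 2025.

[5] V. Boone and O.-A. Maillard. The regret lower bound for communicating Markov decision processes. arXiv:2501.13013, 2025.

[6] V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. In *Proc. NeurIPS*, 2024.

[7] A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for Markov decision processes. *Math. Oper. Res.*, 22:222–255, 1997.

[8] T. T. Cai and M. G. Low. A framework for estimation of convex functions. *Statist. Sinica*, 25:423–456, 2015.

[9] C. Dann, T. V. Marinov, M. Mohri, and J. Zimmert. Beyond value-function gaps: Improved instance-dependent regret bounds for episodic reinforcement learning. In *Proc. NeurIPS*, 2021.

[10] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 19:633–667, 1991.

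[11] S. Filippi, O. Cappé, and A. Garivier. Optimism in reinforcement learning and Kullback–Leibler divergence. In *Proc. Allerton*, 2010.

[12] A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.*, 44:377–399, 2019.

[13] T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *J. Mach. Learn. Res.*, 11:1563–1600, 2010.

[14] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Mach. Learn.*, 49:209–232, 2002.

[15] K. Khamaru, E. Xia, M. J. Wainwright, and M. I. Jordan. Instance-optimality in optimal value estimation: Adaptivity via variance-reduced Q-learning. arXiv:2106.14352, 2021.

[16] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[17] M. Simchowitz and K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. In *Proc. NeurIPS*, 2019.

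[18] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.*, 82:93–133, 1989.

[19] J. Tarbouriech, M. Pirotta, M. Valko, and A. Lazaric. A provably efficient sample collection strategy for reinforcement learning. In *Proc. NeurIPS*, 2021.

[20] A. Wagenmaker and D. J. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. In *Proc. COLT*, 2023.

[21] G. Zamir, M. Zurek, and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

[22] Z. Zhang and X. Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. In *Proc. NeurIPS*, 2019.

[23] J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *J. Mach. Learn. Res.*, 22, 2021.

## A Proof of Lemma 5

In an optimistic episode, $\xi\le1/(\sqrt{c_0}D_k^3S^2)$ for all pairs. For $q,q'\in\mathcal P_z$ and any target $x$,

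$$|(q-q')U^x|\le\tfrac12\|q-q'\|_1\operatorname{sp}(U^x)\le3\sqrt S\,\xi D_k\le\tfrac12 .$$

Each $s\ne x$ has an action and a $q\in\mathcal P_z$ with $qU^x=U^x(s)-1$. So (F2) gives the first claim. In particular, the empirical MDP has diameter at most $2D_k$.

Let $\gamma:=1-1/(8D_kt_k)$. The map $u\mapsto\max_aQ((\cdot,a),\gamma u)$ is a $\gamma$-contraction in the maximum norm. Its fixed point satisfies $0\le u\le2/(1-\gamma)$, because $15\xi\le1$.

Choosing $y=0$ and $q=\hat p_z$ shows that $u(s)\ge\gamma\hat p_zu\ge\hat p_zu-2$ for all $z$. By (F1), $\operatorname{sp}(u)\le4D_k$. For $\tilde\lambda:=\gamma u$ and $\tilde\rho:=(1-\gamma)\min u$, the residual in Step 4 is

$$(1-\gamma)\big(u(s)-\min u\big)\in\big[0,\,1/(2t_k)\big].$$

Both requirements of Step 4 hold with room to spare. They therefore also hold for a sufficiently late iterate of the contraction. ∎

## B Proof of Lemma 6

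By Lemma 5, $D_k\le D\le2D_k$. So $\xi\le8/(\sqrt{c_0}D^3S^2)$, $\operatorname{sp}(\tilde\lambda)\le5D$ and $\operatorname{sp}(f)\le6D$. Since $c_0\ge10^6$, each of $75D\xi$, $6DS\xi$ and $100SD^2\xi^2$ is at most 1.

Let $\operatorname{res}(s):=\max_aQ((s,a),\tilde\lambda)-\tilde\lambda(s)-\tilde\rho$, and define

$$\tilde\varphi(z):=\max_{a'}Q((s,a'),\tilde\lambda)-Q(z,\tilde\lambda),\qquad b(z):=Q(z,\tilde\lambda)-\operatorname{res}(s)-r(z)-p_z\tilde\lambda .$$

Then $0\le\tilde\varphi\le2+5D\le7D$, and $\tilde\varphi$ vanishes on the pairs of $\pi_k$. Equation (4) holds with $b$ in place of $b'+b''$. It remains to bound $b$. We fix $z$ and drop it from the notation.

**The bonus.** Let $\hat V$ denote variance under $\hat p$. Put $\hat\omega:=\sqrt{1+\hat V(\tilde\lambda)}$ and $\omega:=\sqrt{1+V(\tilde\lambda)}$. By Cauchy–Schwarz,

$$Q(z,\tilde\lambda)=\hat r+\hat p\tilde\lambda+15\xi\hat\omega .$$

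The maximum is attained at $y=15\xi/\hat\omega$ and $q=\hat p\cdot\big(1+y(\tilde\lambda-\hat p\tilde\lambda)\big)$. This $q$ is nonnegative because $75D\xi\le1$.

**Comparing variances.** By (3), $|\hat p(s')-p(s')|\le p(s')/2+2\xi^2$. Hence each of $V(\tilde\lambda)$ and $\hat V(\tilde\lambda)$ is at most twice the other plus $4S\xi^2(5D)^2\le1$. It follows that $\omega/\sqrt2\le\hat\omega\le\sqrt2\,\omega$.

The triangle inequality gives $|\omega-\sqrt w|\le\sqrt{V(f)}\le(1+V(f))/2$. As $\omega,w\ge1$,

$$\sqrt w\le\tfrac32\sqrt2\,\hat\omega+\tfrac12V(f),\qquad\hat\omega\le\sqrt2\,\big(\tfrac32\sqrt w+\tfrac12V(f)\big).\tag{18}$$

**The estimation error.** Centre $f$ at $pf$ and use the last line of (3):

$$|(\hat p-p)f|\le\xi\sqrt{2SV(f)}+6DS\xi^2\le\xi\big(2+SV(f)\big).$$

Also $|\operatorname{res}|\le1/t_k\le\xi$. Together with the first two lines of (3), and then (18),

$$|b-15\xi\hat\omega|\le\xi\big(7\sqrt w+SV(f)\big)\le15\xi\hat\omega+5S\xi V(f).$$

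Using (18) once more,

$$-5S\xi V(f)\le b\le64\,\xi\sqrt w+27S\xi V(f).$$

Let $b'$ be the point of $[0,64\xi\sqrt w]$ nearest to $b$, and put $b'':=b-b'$. Since $27S\xi\le\varepsilon$, the lemma follows. ∎

## C Proof of Theorem 4

Arrange the states in a cycle, and let every action lead to the next state. Put $\epsilon:=\frac14\sqrt{SA/T}$. In each state $s$, one action $\pi^*(s)$ has mean reward $\frac12+\epsilon$, and the others have mean $\frac12$. We take $\lambda^*=0$, which is the only bias up to a constant. Then

$$H(\mu)^2\le\|\mu-\mu^*\|_1=2g(\mu)/\epsilon,$$

so $\Lambda\le2/\epsilon=8\sqrt{T/(SA)}$.

**The regret of $\mathfrak A$.** Choose the actions $\pi^*(s)$ independently and uniformly. Each state then presents a bandit problem with $n=T/S$ rounds. By [1, Lemma A.1 and the proof of Theorem A.2], any strategy plays the better arm at most

$$\frac nA+\frac n2\sqrt{-\frac nA\log(1-4\epsilon^2)}$$

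times in expectation. For our $\epsilon$ and $A\ge2$ this is at most $4n/5$. So some choice of $\pi^*$ gives regret at least $\epsilon T/5=\sqrt{SAT}/20$.

**The local minimax regret.** Both members of a bracket have the same cyclic transitions as $M$. Let $r^0,r^1$ be their mean rewards and $\pi^0,\pi^1$ their optimal policies. Put $h:=r^1-r^0$, so that $|r^j-r|\le|h|$.

Let $\mathcal Z$ be the set of pairs used by $\pi^0$, $\pi^1$ or $\pi^*$. Put $J:=\sum_{z\in\mathcal Z}h(z)^2$, and let $m_s$ be the largest $|h(z)|$ over the pairs of $\mathcal Z$ with state $s$.

Suppose the three policies do not all agree in $s$. Then some $\pi^j(s)\ne\pi^*(s)$, which forces $2m_s\ge\epsilon$. In either MDP, each of the three actions then loses at most $\epsilon+2m_s\le8m_s^2/\epsilon$. If $J=0$, the policies agree everywhere and can be played without loss.

Otherwise, let a *round* consist of one lap of the cycle with each of the three policies. A round costs at most $\min\{24J/\epsilon,3S\}$. Play $n':=\lceil2\log T/J\rceil$ rounds, or until time $T$. Then commit to $\pi^1$ or $\pi^0$ according to the sign of

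$$\sum_{z\in\mathcal Z}h(z)\Big(\hat r(z)-\frac{r^0(z)+r^1(z)}2\Big),$$

where $\hat r(z)$ averages the first $n'$ rewards of $z$. By Hoeffding's inequality, the choice is wrong with probability at most $e^{-n'J/2}\le1/T$. The regret in either MDP is therefore at most

$$48\log T/\epsilon+3S+1=192\sqrt{T/(SA)}\,\log T+3S+1.\qquad∎$$
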